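# THE PARABOLIC WINDOW AND MONOTONE ESTIMATION OF A DENSITY AT A POINT

Claude

*Autonomous unpublished manuscript*

We estimate a $k$-dimensional density at a point where it is positive and has a second order expansion. Call an estimator monotone if it never decreases when an observation moves straight toward the point. We ask whether the parabolic window, the best nonnegative kernel, remains best among all monotone estimators, linear or not. We use explicit parametric families through any such density, with the level uniformly distributed and the Hessian varying along a line. There the parabolic estimator minimizes average asymptotic mean squared error if and only if the curvature is normal with mean zero and a matching variance. It is therefore admissible among monotone estimators, apart from a null set of levels. Yet a monotone estimator strictly improves on it over any compact range of levels and curvatures. For almost every level, we find the exact logarithmic factor by which a monotone estimator of finite risk must miss the best spherical window at large isotropic curvature. Among densities with a cubic remainder, and for almost every level, the Hessians at which a monotone estimator beats the rate $n^{-2/(k+4)}$ satisfy an elliptic equation. Every continuous elliptic equation occurs.

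*Key words and phrases.* Multivariate density estimation, Epanechnikov kernel, admissibility, superefficiency, stochastic order.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $k$-dimensional observations with density $f$, and suppose that $f(0)$ is to be estimated. Bartlett (1963) and Epanechnikov (1969) found that the best nonnegative kernel is parabolic. Sacks and Ylvisaker (1981) and Zhao (1997) studied its minimax properties among linear estimators. Nonlinear estimators have smaller maximum risk (Sacks and Strawderman (1982)), though not much smaller (Donoho and Liu (1991)). In Gaussian models they cannot improve the tradeoff between maximum bias and maximum variance (Low (1995)). These minimax results concern the worst case over an infinite dimensional class. At fixed densities, unrestricted estimators can do far better; see Abramson (1982) and Brown, Low and Zhao (1997).

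Krieger and Pickands (1981) worked at a fixed density. They treated the estimator $\hat f_n(t)$, based on the count in a sphere, as a process in the scaled volume $t$. They wrote kernel estimators as averages $E\hat f_n(T)$ over a random volume $T$, and showed that the best average is parabolic. Like Woodroofe (1970), they also reached the best window width by a two-stage rule. An average is only one way of combining the values $\hat f_n(t)$. A median, a maximum of minima, or the nearest neighbor rule of Loftsgaarden and Quesenberry (1965) is also an increasing functional of the process. Can such a functional beat the parabola? Can it do what the two-stage rule does?

In Section 2 we define monotone estimators, which include all these functionals. In Section 3 we determine when the parabolic window is optimal among them. In Section 4 we find how closely they can imitate the two-stage rule. In Section 5 we describe the densities at which they converge at a faster rate. Monotonicity here refers to the data, and is unrelated to shape constraints such as those of Hall and Huang (2001).

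Several of our tools are borrowed. Theorem 3.3 is a concentration bound in the manner of Wolfowitz (1965), and the step from it to admissibility follows Blyth (1951). The "almost every level" argument is that of Bahadur (1964). The characterization of the normal prior parallels those of conjugate priors by linearity (Diaconis and Ylvisaker (1979)). The logarithm in Section 4 arises as in Lepski (1990) and Brown and Low (1996), but here it is paid at fixed densities of one smoothness. The estimator of that section is related to the intersected confidence intervals of Goldenshluger and Nemirovski (1997). In numerical analysis, monotone schemes are known to have limited accuracy (Harten, Hyman and Lax (1976)) and to be tied to elliptic equations (Barles and Souganidis (1991)). Section 5 gives a statistical counterpart.

## 2. Discussion of the results

We assume throughout that

$$f(x)=\theta+p^\top x+\tfrac12x^\top Ax+o(|x|^2)\quad\text{as }x\to0,\qquad\theta>0.\tag{2.1}$$

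We call $\theta$ the *level* and $(\theta,p,A)$ the *jet* of $f$. For symmetric matrices, $G>0$ means that $G$ is positive definite. An estimator sequence $T=(T_n)$ is *monotone* if

$$T_n(c_1x_1,\dots,c_nx_n)\ge T_n(x_1,\dots,x_n)\quad\text{whenever }0<c_i\le1.$$

Nothing else is required of it. In particular it may use observations far from the origin. Put

$$\varepsilon=\varepsilon_n=n^{-2/(k+4)},\qquad Z_n=(T_n-\theta)/\varepsilon,\qquad R(T,f)=\lim_{M\to\infty}\limsup_{n\to\infty}E_f(Z_n^2\wedge M).$$

If $Z_n$ has a limit law, $R$ is its second moment, which is the criterion of Krieger and Pickands.

For bounded $g$ with compact support, let

$$S_n(g)=\varepsilon^2\sum_{i=1}^ng(X_i/\sqrt\varepsilon),\qquad W_n(g)=\{S_n(g)-ES_n(g)\}/\varepsilon .$$

Since $n\varepsilon^{2+k/2}=1$, we have $ES_n(g)=\int g(y)f(\sqrt\varepsilon y)\,dy$. By Lindeberg's theorem the $W_n(g)$ are asymptotically jointly normal, with covariances $\theta\int g_1g_2$. We write $\|g\|^2=\int g^2$.

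Let $C_k$ be the volume of the unit ball and $c_k=2(k+2)/\{C_k(k+4)^{1+k/2}\}$. For a matrix $\Sigma>0$ define

$$V=c_k(\det\Sigma)^{-1/2},\quad\mu=kV/4,\quad a=V+\mu,\quad D=\tfrac12V\Sigma^{-1},$$

$$K(y)=K_\Sigma(y)=(a-\tfrac12y^\top Dy)_+ .$$

By Lemma A.1, $K$ is a probability density with covariance $\Sigma$ and $\|K\|^2=V$. The *parabolic estimator* $\hat f_n=S_n(K)$ is monotone. Its normalized error $\hat Z_n$ satisfies

$$\hat Z_n=W_n(K)+b+o(1),\qquad R(\hat f,f)=b^2+\theta V,\qquad b=\tfrac12\operatorname{tr}(\Sigma A).\tag{2.2}$$

We next place an arbitrary density $f_0$, with jet $(\theta_0,p,A_0)$, in a parametric family. Let $\eta=\theta_0/8$. Choose $r$ so small that $f_0\ge4\eta$ on the ball $B=\{|x|\le r\}$ and on the shell $B'=\{r<|x|\le2^{1/k}r\}$. Extend a function $q$ on $B$ to a function $\tilde q$ by

$$\tilde q(x)=-k\int_0^1q(rtx/|x|)\,t^{k-1}dt\quad\text{on }B',$$

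and $\tilde q=0$ outside $B\cup B'$. In polar coordinates, $\tilde q$ has integral zero along every ray. So $f[q]=f_0+\tilde q$ is a density when $|q|\le3\eta$. For $|\theta-\theta_0|\le2\eta$ and any symmetric $A$, put

$$q_{\theta,A}(x)=\theta-\theta_0+\eta\tanh\{x^\top(A-A_0)x/2\eta\},\qquad f_{\theta,A}=f[q_{\theta,A}].\tag{2.3}$$

Then $f_{\theta,A}$ has jet $(\theta,p,A)$, and $f_{\theta_0,A_0}=f_0$. We write $P_{\theta,A}$ for the law of the sample, and $\Theta=[\theta_0-\eta,\theta_0+\eta]$.

This is a regular parametric model, in which $\theta$ can be estimated at the rate $n^{-1/2}$. Our lower bounds are therefore due to monotonicity alone. The reason for them is as follows. If the Hessian is lowered and the level is raised by a multiple of $\varepsilon$, the new density exceeds the old one, within $B$, only on a small ellipsoid. The excess is asymptotically a parabolic kernel. A monotone estimator can respond to the higher level only by detecting this excess.

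## 3. Main results

In this section $T$ is any monotone estimator, and $f_0$ is fixed.

**LEMMA 3.1.** *If $q\le q'$, then $T_n$ is stochastically larger under $f[q']$ than under $f[q]$.*

PROOF. The direction $X/|X|$ has the same law under both densities. Along each ray, $f[q']-f[q]$ is nonnegative in $B$, is nonpositive outside $B$, and has integral zero. So, given the direction, $|X|$ is stochastically smaller under $f[q']$. Couple the two samples by their directions and the conditional quantiles of their radii. ∎

**LEMMA 3.2.** *Let $\theta\in\Theta$, $d>0$, $G>0$ and $g(y)=(d-\frac12y^\top Gy)_+$. There are likelihood ratios $L_n^\pm$ such that, under $P_{\theta,A}$,*

$$\log L_n^\pm=\pm W_n(g)/\theta-\|g\|^2/2\theta+o_P(1),\tag{3.1}$$

*and such that, for all $x$ and all $n$ with $d\varepsilon\le\eta$,*

$$P_{\theta+d\varepsilon,A-G}(Z_n\le x-d)\ge E_{\theta,A}(L_n^+;\,Z_n\le x),\tag{3.2}$$

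$$P_{\theta-d\varepsilon,A+G}(Z_n>x+d)\ge E_{\theta,A}(L_n^-;\,Z_n>x).\tag{3.3}$$

*In each term $Z_n$ is centered at the level of the sampled density.*

PROOF. Let $q^+=q_{\theta,A}\vee q_{\theta+d\varepsilon,A-G}$ and $q^-=q_{\theta,A}\wedge q_{\theta-d\varepsilon,A+G}$. Let $L_n^\pm$ be the likelihood ratio of the sample for $f[q^\pm]$ against $f_{\theta,A}$. Both events in (3.2) are $\{T_n\le\theta+x\varepsilon\}$, and the right side is the probability of this event under $f[q^+]$. So (3.2) follows from Lemma 3.1, as does (3.3).

By the mean value theorem,

$$u_n(z)\equiv|q^\pm-q_{\theta,A}|(z)=\{d\varepsilon-\tfrac12z^\top Gz\operatorname{sech}^2\xi(z)\}_+,\qquad\xi(z)=O(|z|^2).$$

The factor $\operatorname{sech}^2\xi$ is bounded away from zero on $B$. Hence the functions $u_n(\sqrt\varepsilon y)/\varepsilon$ vanish outside a fixed ball and converge uniformly to $g$. On $B'$ we have $\tilde u_n=O(\varepsilon^{1+k/2})$, and $n\varepsilon^{2+k}\to0$. Thus $\zeta_n=\tilde u_n/f_{\theta,A}$, taken as zero outside $B\cup B'$, satisfies

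$$E\zeta_n(X)=0,\qquad\sup|\zeta_n|=O(\varepsilon),\qquad nE\{\zeta_n(X)-\varepsilon g(X/\sqrt\varepsilon)/\theta\}^2\to0.$$

It follows that $\sum\zeta_n(X_i)=W_n(g)/\theta+o_P(1)$ and $\sum\zeta_n^2(X_i)\to\|g\|^2/\theta$ in probability. Expanding $\sum\log\{1\pm\zeta_n(X_i)\}$ gives (3.1). ∎

Now fix $\Sigma$, and a symmetric $A_1$ with $\operatorname{tr}(\Sigma A_1)=0$. On the line $A=A_1+sD$ the bias in (2.2) is $b=\mu s$. Let $w(\theta,s)$ be the prior density under which

$$\theta\text{ is uniform on }\Theta,\qquad s\mid\theta\sim N(0,\theta/\mu).\tag{3.4}$$

Let $\mathbb P$ be the joint law of $(\theta,s)$ and a sample from $f_{\theta,A_1+sD}$. Write $\bar R(T)$ for the average of $R(T,f_{\theta,A_1+sD})$ under $w$.

**THEOREM 3.3.** *For every monotone $T$ and every $c>0$,*

$$\limsup_n\mathbb P(|Z_n|\le c)\le\lim_n\mathbb P(|\hat Z_n|\le c).\tag{3.5}$$

*Moreover $\bar R(T)\ge\bar R(\hat f)$, and equality implies that $Z_n-\hat Z_n\to0$ in $\mathbb P$-probability.*

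PROOF. Given $\theta$, the limit law of $\hat Z_n$ is $N(0,a\theta)$. Call the right side of (3.5) $\pi(c)$.

Put $t=2c/a$ and apply Lemma 3.2 with $d=2c$, $G=tD$ and $x=c$, so that $g=tK$. Multiply (3.2) by $w(\theta,s-t)$ and integrate. Since translation is continuous in $L_1$, the left side becomes $\mathbb P(Z_n\le-c)+o(1)$. The right side becomes $\mathbb E(L_n;Z_n\le c)$, where $L_n=L_n^+w(\theta,s-t)/w(\theta,s)$. By (2.2) and (3.1),

$$\log L_n=\frac t\theta\Big\{W_n(K)+\mu s-\frac{(V+\mu)t}2\Big\}+o_P(1)=\frac t\theta(\hat Z_n-c)+o_P(1).$$

This holds for each $(\theta,s)$, and hence under $\mathbb P$.

Let $\psi_n=1-\min[2,\exp\{t(\hat Z_n-c)/\theta\}]$. It is bounded, and it is nonnegative exactly when $\hat Z_n\le c$. Let $H_n$ be the symmetric difference of $\{Z_n\le c\}$ and $\{\hat Z_n\le c\}$. Then

$$\begin{aligned}\mathbb P(-c<Z_n\le c)&\le\mathbb E(1-L_n;Z_n\le c)+o(1)\\&\le\mathbb E(\psi_n;Z_n\le c)+o(1)\\&=\mathbb E(\psi_n)_+-\mathbb E(|\psi_n|;H_n)+o(1).\end{aligned}\tag{3.6}$$

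The function $\exp\{t(z-c)/\theta\}$ is the ratio of the $N(2c,a\theta)$ density to the $N(0,a\theta)$ density. Therefore $\mathbb E(\psi_n)_+\to\pi(c)$. As $\pi$ is continuous, (3.5) follows.

By Fatou's lemma, $\limsup\mathbb E(Z_n^2\wedge M)\le\bar R(T)$ for every $M$. So any subsequential limit law of $|Z_n|$ on $[0,\infty]$ has second moment at most $\bar R(T)$. By (3.5) it is stochastically larger than the limit law of $|\hat Z_n|$, whose second moment is $\bar R(\hat f)$. This proves $\bar R(T)\ge\bar R(\hat f)$.

If equality holds, these laws coincide, and the left side of (3.6) tends to $\pi(c)$. The limit law of $\psi_n$ has no atom at zero, so $\mathbb P(H_n)\to0$. The same argument, using (3.3) with $x=-c$ and the weight $w(\theta,s+t)$, applies to the threshold $-c$. Thus $1(Z_n\le x)-1(\hat Z_n\le x)\to0$ in probability for every $x\ne0$. Since $\hat Z_n$ is tight, $Z_n-\hat Z_n\to0$. ∎

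REMARK. By (3.5), the parabolic estimator is optimal simultaneously for all bounded losses that increase with $|Z_n|$. Rescaling $\Sigma$ shows that every centered normal prior on the line, with variance proportional to $\theta$, is matched by one window width.

**COROLLARY 3.4.** *Suppose that $T$ is monotone and $R(T,f)\le R(\hat f,f)$ throughout the family (2.3). Then for almost every $\theta\in\Theta$, equality holds at $f_{\theta,A}$ for all $A$.*

PROOF. Theorem 3.3 gives $Z_n-\hat Z_n\to0$ in $\mathbb P$-probability for each $A_1$. Take a countable dense set of matrices $A_1$. Along a diagonal subsequence, $Z_n-\hat Z_n\to0$ in $P_{\theta,A_1+sD}$-probability for almost every $(\theta,s)$ on each of these lines.

So for almost every $\theta$, the law of $Z_n$ converges along the subsequence to $N(b,\theta V)$ for a dense set of $A$. Any other $A$ lies between two members of this set that are arbitrarily close to it. By Lemma 3.1 the convergence holds for all $A$. Hence $R(T,f_{\theta,A})\ge b^2+\theta V$. ∎

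REMARK. The null set cannot be removed. Following Hodges, replace $\hat f_n$ by $\theta_0$ when $|\hat f_n-\theta_0|\le\varepsilon\log n$. The result is monotone. Its risk is zero at the level $\theta_0$ and unchanged at all other levels.

We now show that both the normal prior and its unbounded support are essential. Let

$$\ell=\tfrac12(k+6)(K-K^2/V),\qquad U_n=S_n(\ell)/\varepsilon.$$

By Lemma A.1, $\int\ell=0$, $\int yy^\top\ell=\Sigma$ and $\int K\ell=-\mu$. So $(\hat Z_n,U_n)$ converges in law to a normal pair $(\hat Z,U)$, with both means equal to $b$ and covariance $-\mu\theta$. For complex $z$,

$$E\hat Ze^{zU}=(b-z\mu\theta)\exp(zb+z^2\theta\|\ell\|^2/2).\tag{3.7}$$

**LEMMA 3.5.** *Let $\varphi$ be bounded and Lipschitz on $\mathbb R^2$. For all sufficiently small $|\kappa|$, the estimator $T_n=\hat f_n+\kappa\varepsilon\varphi(U_n,\hat f_n)$ is monotone, and for every $f$ satisfying (2.1),*

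$$R(T,f)-R(\hat f,f)=2\kappa E\hat Z\varphi(U,\theta)+\kappa^2E\varphi^2(U,\theta).\tag{3.8}$$

PROOF. Moving one observation inward raises $\hat f_n$ by some $\Delta\ge0$. Since $\ell$ is a Lipschitz function of $K$, it changes $\varepsilon U_n$ by at most a constant times $\Delta$. So it changes $\varepsilon\varphi(U_n,\hat f_n)$ by at most $C\Delta$, with $C$ independent of $n$. Thus $T$ is monotone when $C|\kappa|\le1$. Finally, $Z_n$ converges in law to $\hat Z+\kappa\varphi(U,\theta)$. ∎

**THEOREM 3.6.** (i) *Let $\Pi$ be a prior for $(\theta,s)$ with $\theta$ uniform on $\Theta$ and $Es^2<\infty$. Then $\hat f$ minimizes $\int R(T,f_{\theta,A_1+sD})\,d\Pi$ among monotone estimators if and only if $\Pi$ is the prior (3.4).*

(ii) *For every $M>1$ there are a monotone $T$ and a constant $c>0$ such that $R(T,f)\le R(\hat f,f)-c$ for all $f$ satisfying (2.1) with $1/M\le\theta\le M$ and $|b|\le M$.*

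PROOF. (i) Sufficiency is Theorem 3.3. Conversely, suppose that $\hat f$ is a minimizer. Then the linear term in (3.8) has average zero for every $\varphi$. Take the real and imaginary parts of $e^{iuU+iv\theta}$ and use (3.7). Since $v$ is arbitrary, we get for each $u$

$$E_\Pi\{(b-iu\mu\theta)e^{iub}\mid\theta\}=0\quad\text{almost surely.}$$

The conditional characteristic function $\chi$ of $b$ is continuously differentiable. It therefore satisfies $\chi'(u)=-u\mu\theta\chi(u)$ for all $u$, almost surely. So $b=\mu s$ is $N(0,\mu\theta)$ given $\theta$.

(ii) Take $z>M^2/\mu$. By (3.7),

$$E\hat Z\sinh(zU)=e^{z^2\theta\|\ell\|^2/2}\{b\sinh(zb)-z\mu\theta\cosh(zb)\}.$$

This is negative and bounded away from zero on the given compact set of $(\theta,b)$. It remains so when $\sinh(zU)$ is truncated above and below at a sufficiently large value. Use the truncated function as $\varphi$ in (3.8), with $\kappa>0$ small. ∎

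## 4. Adapting the window to the curvature

Let $\gamma=\frac12\operatorname{tr}A$, $\nu=k/(k+4)$ and $\omega=\nu^{-\nu}(1-\nu)^{-(1-\nu)}$. By (2.2) and Lemma A.2, the best spherical parabolic window has risk

$$R^*(\theta,\gamma)=\inf_{h>0}(\gamma^2h^2+c_k\theta h^{-k/2})=\omega|\gamma|^{2\nu}(c_k\theta)^{1-\nu}.$$

This is the target of the two-stage method when $\gamma\neq0$. We show that at large curvature a monotone estimator must miss it by the factor $\Lambda_k(\log|\gamma|)^{4/(k+4)}$, where

$$\Lambda_k=\omega(4\nu)^{1-\nu}=(1+4/k)^{k/(k+4)}k^{4/(k+4)},$$

and that this factor is attained. For example, $\Lambda_1=5^{1/5}$ and $\Lambda_2=12^{1/3}$. Let $\Phi$ be the standard normal distribution function.

**LEMMA 4.1.** *Let $T$ be monotone. For almost every $\theta\in\Theta$ the following holds for all $A$, $G>0$, $d>0$, $x$ and $u$. With $g$ as in Lemma 3.2 and $\delta=\|g\|/\sqrt\theta$,*

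$$\liminf_nP_{\theta,A+G}(Z_n\le x+d)\ge\Phi(u)\quad\text{implies}\quad\limsup_nP_{\theta,A}(Z_n\le x)\ge\Phi(u-\delta).$$

PROOF. Call the two probabilities $F_n(\theta)$ and $F_n^0(\theta)$. By (3.1) and (3.2), applied at $A+G$, we have for $\lambda>0$

$$F_n(\theta)-\lambda F_n^0(\theta+d\varepsilon)\le E(1-\lambda L_n^+)_+\to\Psi\equiv E(1-\lambda e^{\delta N-\delta^2/2})_+,$$

where $N$ is standard normal. Integrate over a subinterval of $\Theta$. Removing the shift $d\varepsilon$ changes the integral by at most $2\lambda d\varepsilon$. Fatou's lemma then gives

$$\liminf F_n(\theta)-\lambda\limsup F_n^0(\theta)\le\Psi$$

for almost every $\theta$. One null set serves for all rational $A,G,d,x,\lambda$, and by continuity for all $\lambda$. For $\lambda=e^{\delta^2/2-\delta u}$ we have $\Psi=\Phi(u)-\lambda\Phi(u-\delta)$. This proves the assertion for rational $A,G,d,x$.

In general, take rational approximations that slightly increase $A$ and $x+d$, and slightly decrease $A+G$ and $x$. By Lemma 3.1 this increases $F_n$ and decreases $F_n^0$. Then use the continuity of $\delta$. ∎

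**THEOREM 4.2.** *Let $T$ be monotone. For almost every $\theta\in\Theta$, if $R(T,f_{\theta,A_2})<\infty$ for some $A_2$, then*

$$\liminf_{|s|\to\infty}\frac{R(T,f_{\theta,sI})}{R^*(\theta,ks/2)\,(\log|s|)^{4/(k+4)}}\ge\Lambda_k.$$

PROOF. Let $s\to+\infty$ through values for which $R_s=R(T,f_{\theta,sI})$ is finite. Fix $\rho>1$, and fix $s_0$ with $s_0I-A_2>0$ and $s_0I+A_2>0$. Apply Lemma 4.1 with

$$A=s_0I,\qquad G=(s-s_0)I,\qquad x=-s^\nu,\qquad x+d=\rho R_s^{1/2}+1.$$

By Chebyshev's inequality we may take $\Phi(u)=1-\rho^{-2}$. By Lemma 3.1 and Chebyshev's inequality at $A_2$, we get $\Phi(u-\delta)\le R(T,f_{\theta,A_2})s^{-2\nu}$. Hence $\delta^2\ge\{4\nu+o(1)\}\log s$.

The function $g$ is a positive multiple of $K_{hI}$ for some $h$. So

$$\|g\|\,\|K_{hI}\|=\int gK_{hI}=d-\tfrac12k(s-s_0)h.$$

Thus $d=\frac12k(s-s_0)h+\delta(c_k\theta)^{1/2}h^{-k/4}$, and Lemma A.2 gives

$$d^2\ge\{1+o(1)\}\,\omega R^*(\theta,ks/2)\,(4\nu\log s)^{1-\nu}.$$

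In particular $s^\nu=o(d)$, so $d^2\sim\rho^2R_s$. Now let $\rho\downarrow1$.

For $s\to-\infty$, take $A=sI$, $A+G=-s_0I$, $x=-\rho R_s^{1/2}-1$ and $x+d=|s|^\nu$. Then $1-\Phi(u)=O(|s|^{-2\nu})$ and $\Phi(u-\delta)\le\rho^{-2}$, which gives the same bound on $\delta$. ∎

To attain the bound, put for $j\ge0$

$$h_j=e^{-\sqrt j},\quad\sigma_j^2=c_kh_j^{-k/2},\quad\lambda_j^2=k\sqrt j+4\log(j+1),\quad\tau_j=\lambda_j\sigma_j.$$

Let $\hat f_{n,j}=S_n(K_{h_jI})$, and define the interval

$$I_{n,j}=\big[(\hat f_{n,j}-\varepsilon\tau_j\hat f_{n,j}^{1/2})_+,\ \hat f_{n,j}+\varepsilon\tau_j\hat f_{n,j}^{1/2}\big].$$

Start from $T_{n,0}=\hat f_{n,0}$, and let $T_{n,j}$ be the point of $I_{n,j}$ nearest to $T_{n,j-1}$. Set $T_n=T_{n,J_n}$, where $J_n=\lfloor\log n\rfloor$.

**THEOREM 4.3.** *This estimator is monotone. There is a finite function $R_1$ such that $R(T,f)\le R_1(\theta,\gamma)$ for every $f$ satisfying (2.1), and for every $\theta>0$,*

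$$\limsup_{|\gamma|\to\infty}\frac{R_1(\theta,\gamma)}{R^*(\theta,\gamma)(\log|\gamma|)^{4/(k+4)}}\le\Lambda_k.$$

PROOF. Both endpoints of $I_{n,j}$ are nondecreasing functions of $\hat f_{n,j}$, and $T_{n,j}$ is the median of these endpoints and $T_{n,j-1}$. So $T$ is monotone.

Fix $f$. Uniformly in $j\le J_n$, the statistic $\hat f_{n,j}$ has bias $O(\varepsilon)$. Its variance and its summands are $O(\varepsilon^2\sigma_j^2)$, and $\varepsilon\tau_j\to0$. By Bernstein's inequality there is $c>0$ such that, for large fixed $J$ and large $n$,

$$|\hat f_{n,j}-\theta|\le\varepsilon\tau_j\sqrt\theta/4\quad\text{for all }J\le j\le J_n,$$

except with probability at most $2\sum_{j\ge J}e^{-c\lambda_j^2}$. This sum tends to zero as $J\to\infty$. On the displayed event all these intervals contain $\theta$, so $|T_n-\theta|\le|T_{n,J}-\theta|$.

For fixed $J$, $(T_{n,J}-\theta)/\varepsilon$ converges in law to a variable $Y_J$. It is obtained by the same recursion from the intervals with endpoints $\gamma h_j+N_j\pm\tau_j\sqrt\theta$, where $N_j\sim N(0,\theta\sigma_j^2)$. Hence $R(T,f)\le\limsup_JEY_J^2$.

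Let $\zeta=\sup_j(|N_j|-\tau_j\sqrt\theta)_+$. Then

$$E\zeta^2\le\theta\sum_j\sigma_j^2e^{-\lambda_j^2/2}=c_k\theta\sum_j(j+1)^{-2}\le2c_k\theta.$$

Suppose that $\gamma\ge0$; the other case is symmetric. Every upper endpoint is at least $-\zeta$, and $\tau_0=0$, so $Y_J\ge-\zeta$. For $i\le J$, $Y_i$ is at most the $i$th upper endpoint, and every later lower endpoint is at most $\gamma h_i+\zeta$. So $Y_J\le\gamma h_i+\tau_i\sqrt\theta+|N_i|+\zeta$. We may therefore take

$$R_1^{1/2}=\min_i\{|\gamma|h_i+(\lambda_i+1)\sigma_i\sqrt\theta\}+(2c_k\theta)^{1/2}.$$

Let $h$ minimize $|\gamma|h+(4\nu c_k\theta\log|\gamma|)^{1/2}h^{-k/4}$. As $|\gamma|\to\infty$ we have $\log(1/h)\sim(1-\nu)\log|\gamma|$, and we can choose $i$ with $h_i/h\to1$. Then $\lambda_i^2\sim k\log(1/h)\sim4\nu\log|\gamma|$. Lemma A.2 completes the proof. ∎

## 5. Densities with a faster rate

The spherical windows of Krieger and Pickands lose their leading bias when $\operatorname{tr}A=0$. Suitably chosen ellipsoidal windows lose it whenever $A$ is indefinite (Terrell and Scott (1992)). We ask on which sets of jets a single monotone estimator can gain in rate.

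Call $f$ *smooth* if the remainder in (2.1) is $O(|x|^3)$. Call a jet *exceptional* for $T$ if $Z_n\to0$ in probability under every smooth density with that jet. A continuous function $F$ is *elliptic* if $F(A+G)>F(A)$ whenever $G>0$. It may also depend continuously on $(\theta,p)$.

**THEOREM 5.1.** *Let $T$ be monotone and fix $p$. For almost every $\theta>0$ the following hold.*

(i) *If $(\theta,p,A)$ is exceptional and $A'-A$ is positive or negative definite, then $Z_n$ fails to be tight under some smooth density with jet $(\theta,p,A')$.*

(ii) *There is an elliptic function $F_{\theta,p}$ that vanishes at every $A$ for which $(\theta,p,A)$ is exceptional.*

PROOF. Cover $(0,\infty)$ by countably many intervals $\Theta$, each coming from a smooth $f_0$ with gradient $p$. The densities (2.3) are then smooth. Discard the null sets of Lemma 4.1.

Let $A$ be exceptional. If $A'-A>0$, then $P_{\theta,A}(Z_n\le-1)\to0$, and the lemma forces $\liminf P_{\theta,A'}(Z_n\le x)=0$ for every $x$. If $A-A'>0$, then $P_{\theta,A}(Z_n\le1)\to1$, and the lemma forces $\limsup P_{\theta,A'}(Z_n\le x)=1$ for every $x$. This proves (i).

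For (ii) we may assume that exceptional Hessians exist. Put $F_{\theta,p}(A)=\sup\lambda_{\min}(A-A')$, the supremum being over exceptional $A'$. By (i) it is zero at every exceptional $A$. It is Lipschitz, and $F_{\theta,p}(A+G)\ge F_{\theta,p}(A)+\lambda_{\min}(G)$. ∎

**THEOREM 5.2.** *Let $F(\theta,p,A)$ be continuous on the set of jets and elliptic in $A$. There is a monotone estimator for which every jet with $F(\theta,p,A)=0$ is exceptional.*

PROOF. Write the zero set of $F$, assumed nonempty, as an increasing union of nonempty compact sets $\mathcal S_m$. Let $q_f$ denote the quadratic polynomial in (2.1). Let $\mathcal F_m$ consist of the densities with jet in $\mathcal S_m$ and $|f-q_f|\le m|x|^3$ for $|x|\le1/m$. It suffices to construct, for each $m$, a monotone estimator with

$$\limsup_n\sup_{f\in\mathcal F_m}P_f(|Z_n|>1/m)<1/m.\tag{5.1}$$

We may then let $m$ increase slowly with $n$.

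Fix $m$. Below, $C$ denotes constants depending only on $k$, $m$ and $\mathcal S_m$. Let $\mathcal Q$ be the set of quadratic polynomials with jet in $\mathcal S_m$. Take $0<\rho<1$ and $L\ge2$. Let $\mathcal U=-\mathcal U$ be an $L^{-3}$-net of the unit sphere with at most $CL^{3k}$ points. For $u\in\mathcal U$, let $g_u$ be the uniform density on the tube

$$\{y:0\le u^\top y\le L,\ |y-uu^\top y|\le\rho\}.$$

The tube is convex and contains the origin, so $S_n(g_u)$ is monotone. Write $\langle q\rangle_u=\int g_u(y)q(\sqrt\varepsilon y)\,dy$, and define the monotone estimator

$$T_n=\max_{q\in\mathcal Q}\Big[q(0)-2\max_{u\in\mathcal U}\{\langle q\rangle_u-S_n(g_u)\}_+\Big].$$

Let $e_n=\max_u|S_n(g_u)-\langle q_f\rangle_u|$. The biases here are $O(\varepsilon^{3/2})$, uniformly over $\mathcal F_m$. So Bernstein's inequality gives

$$\limsup_n\sup_{\mathcal F_m}P_f(e_n>\varepsilon/4m)\le CL^{3k}\exp(-\rho^{k-1}L/C).\tag{5.2}$$

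Since $q_f\in\mathcal Q$, we have $-2e_n\le T_n-\theta\le2e_n+M_n$, where

$$M_n=\max_{q,q'\in\mathcal Q}\Big\{(q-q')(0)-2\max_u(\langle q-q'\rangle_u)_+\Big\}\ge0.$$

Let the maximum be attained at $q-q'=\alpha_n+\beta_n^\top x+\frac12x^\top\Gamma_nx$. Then $\|\Gamma_n\|\le C$, and

$$\Big|\langle q-q'\rangle_u-\alpha_n-\tfrac12\sqrt\varepsilon L\beta_n^\top u-\tfrac16\varepsilon L^2u^\top\Gamma_nu\Big|\le C\varepsilon\rho^2.\tag{5.3}$$

Choose $u$ with $\beta_n^\top u\ge|\beta_n|/2$. From $M_n\ge0$ we obtain $\alpha_n\ge0$ and

$$\alpha_n+\tfrac12\sqrt\varepsilon L|\beta_n|\le CL^2\varepsilon.$$

So $\alpha_n\to0$ and $\beta_n\to0$. By compactness, every limit point of $\Gamma_n$ is the difference of two Hessians that solve $F=0$ with the same $(\theta,p)$. By ellipticity it is not negative definite. Hence $\liminf\lambda_{\max}(\Gamma_n)\ge0$.

Now choose $u$ within $L^{-3}$ of a leading unit eigenvector of $\Gamma_n$, with its sign chosen so that $\beta_n^\top u\ge0$. By (5.3),

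$$M_n\le\alpha_n-\langle q-q'\rangle_u\le\varepsilon\{C(\rho^2+1/L)+o(1)\}.$$

Take $\rho$ small and then $L$ large, so that $C(\rho^2+1/L)<1/2m$ and the right side of (5.2) is less than $1/m$. This proves (5.1). ∎

REMARK. Suppose that $F$ has a zero on every line $A+tI$, for every $(\theta,p)$. Then Theorem 5.1 shows that this estimator has no other exceptional jets, apart from a null set of levels for each $p$. Examples are $F=\operatorname{tr}A$ and $F=\lambda_{\max}(A)$. On the other hand, for $k\ge2$ the indefinite Hessians form a nonempty open set, so no monotone estimator can make them all exceptional at every level.

## APPENDIX

**LEMMA A.1.** *The functions $K$ and $K^2/V$ are probability densities, with covariances $\Sigma$ and $(k+4)\Sigma/(k+6)$. Also $\int\ell=0$, $\int yy^\top\ell=\Sigma$ and $\int K\ell=-\mu$.*

PROOF. In polar coordinates, $\int(1-|y|^2)_+\,dy=2C_k/(k+2)$, and the density proportional to $(1-|y|^2)_+^m$ has covariance $I/(k+2m+2)$. We have

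$$K=a\{1-y^\top\Sigma^{-1}y/(k+4)\}_+.$$

A linear change of variable gives $\int K=1$ and both covariances. Next, $\frac12\operatorname{tr}(D\Sigma)=\mu$, so $\int K^2=a-\mu=V$. The first two statements about $\ell$ follow. Since $\ell$ vanishes where $K$ does, $\int K\ell=\int(a-\frac12y^\top Dy)\ell=-\mu$. ∎

**LEMMA A.2.** *For $u,v>0$, $\min_{h>0}(uh+vh^{-k/4})=\omega u^\nu v^{1-\nu}$, and the minimum is attained at $h=(kv/4u)^{1-\nu}$.*

PROOF. Apply the inequality of arithmetic and geometric means, with weights $\nu$ and $1-\nu$, to $uh/\nu$ and $vh^{-k/4}/(1-\nu)$. ∎

## REFERENCES

ABRAMSON, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* **10** 1217–1223.

BAHADUR, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.

BARLES, G. and SOUGANIDIS, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* **4** 271–283.

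BARTLETT, M. S. (1963). Statistical estimation of density functions. *Sankhyā Ser. A* **25** 245–254.

BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BROWN, L. D., LOW, M. G. and ZHAO, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

DIACONIS, P. and YLVISAKER, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7** 269–281.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

EPANECHNIKOV, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.

GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

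HALL, P. and HUANG, L.-S. (2001). Nonparametric kernel regression subject to monotonicity constraints. *Ann. Statist.* **29** 624–647.

HARTEN, A., HYMAN, J. M. and LAX, P. D. (1976). On finite-difference approximations and entropy conditions for shocks. *Comm. Pure Appl. Math.* **29** 297–322.

KRIEGER, A. M. and PICKANDS, J., III (1981). Weak convergence and efficient density estimation at a point. *Ann. Statist.* **9** 1066–1078.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LOFTSGAARDEN, D. O. and QUESENBERRY, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

LOW, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

SACKS, J. and STRAWDERMAN, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* **2** 287–304. Academic Press, New York.

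SACKS, J. and YLVISAKER, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

TERRELL, G. R. and SCOTT, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

WOLFOWITZ, J. (1965). Asymptotic efficiency of the maximum likelihood estimator. *Theory Probab. Appl.* **10** 247–260.

WOODROOFE, M. (1970). On choosing a delta-sequence. *Ann. Math. Statist.* **41** 1665–1671.

ZHAO, L. H. (1997). Minimax linear estimation in a white noise problem. *Ann. Statist.* **25** 745–755.
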